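# Anatomize Is Optimal: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anatomy, introduced by Xiao and Tao, publishes a table by dividing its tuples into *l*-diverse groups and releasing the sensitive values only as per-group counts. Their main theorem concerns tables of *n* tuples in which no sensitive value occurs more than *n/l* times. It states that the greedy algorithm *Anatomize* meets the lower bound *n*(1 − 1/*l*) on re-construction error when *l* divides *n*, and is within a factor 1 + 1/*n* of it otherwise. We give a short, self-contained proof that uses one identity for the error and one comparison between two buckets. Under the same assumption, the proof yields more: every execution of *Anatomize* has error exactly *n* − ⌊*n/l*⌋, and no *l*-diverse partition has less.

## 1. INTRODUCTION

Suppose that a clinic wishes to release the records of eight patients, two for each of four diseases *a*, *b*, *c*, *d*. Under anatomy [8], it divides the records into groups. It then announces each patient's non-sensitive attributes and group number, together with the disease counts of every group. The release is *l-diverse* if no disease accounts for more than a 1/*l* fraction of any group.

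*Anatomize* [8] keeps one bucket per disease, and repeatedly forms a group by drawing a tuple from each of the *l* largest buckets. Table 1 shows a run with *l* = 3. The run stops with one *c* and one *d* left over. These *residue tuples* join the second and the first group, respectively.

| Moment | Group formed | *a* | *b* | *c* | *d* |
|---|---|---|---|---|---|
| start | | 2 | 2 | 2 | 2 |
| after iteration 1 | {*a*, *b*, *c*} | 1 | 1 | 1 | 2 |
| after iteration 2 | {*a*, *b*, *d*} | 0 | 0 | 1 | 1 |

**Table 1: Bucket sizes during a run of *Anatomize***

### 1.1 Difficulties in the Existing Analysis

The main task is to show that the residue tuples are few and can always be placed. The obvious induction would maintain that no bucket holds more than a 1/*l* fraction of the remaining tuples. This is false: after iteration 1 above, bucket *d* holds two of the five.

Xiao and Tao instead run a backward induction over all iterations, tracking a family of "sizable" buckets at each one [8, Property 1]. That proof takes the number of iterations to be ⌊*n/l*⌋. This needs further justification, because the stopping rule bounds the number of non-empty buckets rather than the number of tuples in them. A second argument finds a group for each residue tuple. The error analysis then uses Lagrange multipliers for the lower bound, and two cases, one of them incremental, for the upper bound.

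### 1.2 Rationale of the New Proof

Consider a bucket that is largest at the end, and look at *the last iteration that skipped it*. That iteration preferred another bucket which later ran empty, so the skipped bucket cannot finish with more than one tuple. The same iteration formed a group without the skipped value, so that tuple has a place to go. One observation thus settles both questions.

As for the error, a group with distinct sensitive values contributes its size minus one, whatever that size is. Hence the residue tuples need no separate accounting, and it suffices to count the groups.

### 1.3 Contributions

We assume throughout that no sensitive value occurs more than *n/l* times. This is the assumption of [8], and without it no *l*-diverse partition exists.

First, we prove the main theorem of Xiao and Tao [8, Theorem 4], together with the lower bound and correctness properties on which it rests. The proof treats their algorithm unchanged, covers every choice the algorithm may make, and relies on no cited result.

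Second, we raise the lower bound from *n*(1 − 1/*l*) to *n* − ⌊*n/l*⌋, which *Anatomize* attains. The factor 1 + 1/*n* therefore reflects slack in the earlier bound and no loss in the algorithm.

Section 2 reviews earlier work. Section 3 fixes the definitions, and Section 4 derives the error identity. Section 5 proves the lower bound and analyzes the algorithm. Section 6 concludes.

## 2. RELATED WORK

The *l*-diversity principle is due to Machanavajjhala et al. [4]. Anatomy, its error metric and the algorithm studied here are due to Xiao and Tao [8], the closest earlier work. Their calculation already gives the algorithm's error in a form equivalent to *n* − ⌊*n/l*⌋, but compares it only with the weaker lower bound. We know of no earlier simplification of their analysis. Groups with distinct sensitive values also arise under other metrics: for suppression cost and *l* = 2, Liang and Yuan [3] show that some optimal partition consists of such groups.

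The *existence* of a partition into ⌊*n/l*⌋ groups, each of size at least *l* and without repeated values, has a well-known short proof. One lists the tuples by value and deals them to the groups cyclically. This is the idea of McNaughton's wrap-around rule [5], and versions for colored sets appear in [1, proof of Lemma 4] and [7, Section 3.2]. It analyzes a different procedure, so it does not establish the theorem about *Anatomize*. Nor does it give a lower bound.

Drawing from the *l* largest buckets is known in scheduling as the longest-remaining-processing-time rule [6], or as Hu's level algorithm [2] applied to chains. Examining the last moment at which a job waits is a familiar device in that area, and Property 1 below adapts it. The expansion in Lemma 1 is the standard one that relates the quadratic (Brier) score to the Gini impurity.

## 3. FORMALIZATION

Let $T$ be a table of $n\ge 1$ tuples, and let $l$ be a positive integer. Each tuple $t$ has quasi-identifier (QI) values and one sensitive value $v_t$.

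**DEFINITION 1 (*l*-diverse partition).** Let $QI_1,\dots,QI_m$ be non-empty sets, called *QI-groups*, that partition $T$. Write $c_j(v)$ for the number of tuples in $QI_j$ with sensitive value $v$. The partition is *$l$-diverse* if $c_j(v)\le |QI_j|/l$ for all $j$ and $v$.

**DEFINITION 2 (Anatomy).** The *anatomized tables* of an $l$-diverse partition are a quasi-identifier table (QIT) and a sensitive table (ST). The QIT lists the QI-values and group number of each tuple. The ST lists the triples $(j,v,c_j(v))$ with $c_j(v)>0$.

We call $T$ *eligible* if every sensitive value occurs at most $n/l$ times. Summing the inequality of Definition 1 over $j$ shows that only eligible tables have $l$-diverse partitions.

## 4. MEASURING CORRELATION LOSS

For a tuple $t\in QI_j$, a reader of the anatomized tables sees the exact QI-values and assigns probability $p_j(v)=c_j(v)/|QI_j|$ to each sensitive value $v$. The error of $t$ is the squared distance between this distribution and the true one. The *re-construction error* (RCE) is the total:

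$$
Err_t=\sum_v\bigl(p_j(v)-\mathbf 1[v=v_t]\bigr)^2,\qquad RCE=\sum_{t\in T}Err_t .
$$

These are Equations 12 and 13 of [8], where the sum over point masses is written as an integral.

**LEMMA 1.** *For every partition of $T$,*

$$
RCE=n-\sum_{j=1}^m s_j,\qquad\text{where } s_j=\sum_v p_j(v)\,c_j(v).
$$

PROOF. For $t\in QI_j$, we have $Err_t=1-2p_j(v_t)+\sum_v p_j(v)^2$. Summing over $t\in QI_j$ gives $|QI_j|-2s_j+s_j$. Now sum over $j$. ∎

Note that $s_j$ is a weighted average of the non-zero counts in $QI_j$. It is therefore at most the largest count, and it equals 1 when the group has no repeated sensitive value.

## 5. OPTIMALITY OF THE ANATOMIZING ALGORITHM

### 5.1 A Tight Lower Bound

**THEOREM 1.** *Every $l$-diverse partition of $T$ has $RCE\ge n-\lfloor n/l\rfloor\ge n(1-1/l)$.*

PROOF. We have

$$
\sum_j s_j\;\le\;\sum_j\max_v c_j(v)\;\le\;\sum_j |QI_j|/l\;=\;n/l .
$$

The second sum is an integer, so it is at most $\lfloor n/l\rfloor$. Apply Lemma 1. ∎

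### 5.2 The Algorithm

Figure 1 restates the algorithm of [8]. All ties and other choices may be resolved arbitrarily.

> **Algorithm** *Anatomize*($T$, $l$)
>
> 1. Distribute the tuples into buckets, one per sensitive value.
> 2. *Group-creation.* While $l$ or more buckets are non-empty, select $l$ currently largest buckets, and move one tuple from each into a new QI-group.
> 3. *Residue-assignment.* For each bucket that is still non-empty, move its tuple to a QI-group that lacks its sensitive value.
> 4. Output the QIT and ST of the resulting partition.

**Figure 1: The algorithm of Xiao and Tao**

Step 3 presumes that each such bucket holds a single tuple and that a suitable group exists. Both facts come from the next property. We say that an iteration of Step 2 *skips* a bucket if it does not select it.

**PROPERTY 1.** *If $T$ is eligible, then every bucket that is non-empty after Step 2 holds exactly one tuple and was skipped by some iteration.*

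PROOF. Suppose that Step 2 ends after $g$ iterations with some tuples left. Let $B$ be any bucket that is then largest, and let $h\ge1$ be its size. Fewer than $l$ buckets are non-empty, so

$$
n\le gl+(l-1)h<l(g+h).
$$

By eligibility, $B$ began with fewer than $g+h$ tuples. Hence some iteration skipped it.

Take the last such iteration, and let $k$ be the number of iterations after it. Among the $l$ buckets it selected, some bucket $C$ is empty when Step 2 ends. At the start of that iteration, $B$ held exactly $h+k$ tuples, while $C$ held at most $1+k$. Since $C$ was selected and $B$ was not,

$$
h+k\le 1+k .
$$

Thus $h=1$. Every non-empty bucket is therefore a largest one, and can serve as $B$. ∎

**PROPERTY 2.** *If $T$ is eligible, then Anatomize partitions it into $\lfloor n/l\rfloor$ QI-groups, each with at least $l$ tuples and no repeated sensitive value.*

PROOF. Each group formed in Step 2 has $l$ tuples with distinct values. By Property 1 and the stopping rule, fewer than $l$ tuples remain, so there are $\lfloor n/l\rfloor$ groups.

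For each remaining tuple, an iteration that skipped its bucket formed a group without its value. No other remaining tuple has that value, so this group is still available when the tuple's turn comes. Hence Step 3 places every tuple, and by its rule it creates no repetition. ∎

### 5.3 Analysis

We can now prove the main result. Its last sentence is Theorem 4 of [8].

**THEOREM 2.** *Let $T$ be eligible. Every execution of Anatomize produces an $l$-diverse partition with*

$$
RCE=n-\lfloor n/l\rfloor ,
$$

*which is the minimum over all $l$-diverse partitions of $T$. In particular, the RCE equals the lower bound $n(1-1/l)$ if $l$ divides $n$, and is at most $1+1/n$ times that bound otherwise.*

PROOF. By Property 2, the partition is $l$-diverse and has $\lfloor n/l\rfloor$ groups, each with $s_j=1$. Lemma 1 gives the stated RCE, and Theorem 1 shows that it is the minimum. Finally, with $r=n\bmod l$,

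$$
n-\lfloor n/l\rfloor=n\Bigl(1-\frac1l\Bigr)+\frac rl .
$$

The term $r/l$ vanishes if $l$ divides $n$. It never exceeds $1-1/l$, which is $1/n$ times the bound. ∎

In the example of Table 1, the RCE is 6 and $n(1-1/l)=16/3$. The ratio is exactly $1+1/n=9/8$, even though the partition is optimal.

**Cost.** Since the algorithm is unchanged, so is its cost [8, Theorem 3]. We recall the implementation for completeness; Theorem 2 does not depend on it. Let $\lambda$ be the number of sensitive values, so that $l\le\lambda$ by eligibility, and let a page hold $b$ tuples.

Keep one counter and one buffer page per bucket in memory. Step 1 scans $T$ and writes out only full pages. Step 2 selects buckets by their counters, draws tuples from their buffers, reloads a buffer when it runs empty, and appends the groups to a file. Steps 3 and 4 scan this file once with the residue tuples in memory, adding each to the first group that lacks its value. In total, this takes $O(\lambda)$ pages of memory and $O(\lceil n/b\rceil)$ I/Os.

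## 6. CONCLUSIONS

On every table that admits an $l$-diverse partition, *Anatomize* finds one of minimum re-construction error, namely $n-\lfloor n/l\rfloor$. The last iteration that skips a bucket explains why the algorithm succeeds, and a single identity gives both its error and the matching lower bound.

This optimality concerns the RCE with one sensitive attribute, a metric that depends only on the sensitive-value counts of the groups. It would be interesting to know whether equally short analyses exist for several sensitive attributes, or for metrics that also reward similar QI-values within a group.
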